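# Optimal Residual Bounds for Nearest Point Iterations of Multivalued Mappings in $q$-Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a multivalued self-mapping of a convex set which has a fixed point and whose nearest point mapping $P_T$ is nonexpansive. In a $q$-uniformly convex Banach space, under Zuo's control conditions, the residuals $d(x_n,Tx_n)$ of the three-step iteration are $q$-summable. We show that this is best possible. In one $q$-uniformly convex renorming of $\ell_q$, every nonincreasing $q$-summable sequence bounds the residuals from below for a suitable mapping, starting point, and choice of nearest points. No scheme built from convex combinations improves the worst-case order $n^{-1/q}$. For $q>2$, the Baillon–Bruck rate $n^{-1/2}$ therefore fails. In contrast, Mann iteration with steps bounded away from $0$ and $1$ keeps the rate $n^{-1/2}$ in the usual norm of $\ell_q$, and its residuals tend to zero in every uniformly smooth space.

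## 1. Introduction

Let $K$ be a nonempty convex subset of a real Banach space $X$. We write $P(K)$ for the family of nonempty bounded proximinal subsets of $K$, and $H$ for the Hausdorff distance. For $T:K\to P(K)$, put

$$R(x)=d(x,Tx),\qquad P_T(x)=\{s\in Tx:\|x-s\|=R(x)\},\qquad F(T)=\{x:x\in Tx\}.$$

Our standing hypothesis is

$$F(T)\ne\emptyset,\qquad H(P_T(x),P_T(y))\le\|x-y\|\quad(x,y\in K).\tag{H}$$

Iterations for multivalued mappings need a rule for choosing a point of $Tx$. Following Nadler [1], Song and Wang [2] keep each choice close to the preceding one. Shahzad and Zegeye [3] and Song and Cho [4] instead assume (H) and take any nearest point. The Mann iteration then reads

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ns_n,\qquad s_n\in P_T(x_n).\tag{1.1}$$

Zuo [5] used the same rule in the three-step scheme

$$\begin{aligned}z_n&=(1-a_n)x_n+a_ns_n,\\ y_n&=\mu_nx_n+b_nt_n+c_ns_n,\\ x_{n+1}&=\nu_nx_n+\alpha_nr_n+\beta_nt_n+\gamma_ns_n.\end{aligned}\tag{1.2}$$

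Here $s_n\in P_T(x_n)$, $t_n\in P_T(z_n)$, $r_n\in P_T(y_n)$, $\mu_n=1-b_n-c_n$, $\nu_n=1-\alpha_n-\beta_n-\gamma_n$, and all coefficients lie in $[0,1]$. In uniformly convex spaces, Zuo obtained $R(x_n)\to0$ under any one of seven control conditions (compare [6]). Each condition says that one of the products

$$\begin{gathered}\alpha_n\mu_n^2\nu_n,\quad \alpha_n\beta_n\nu_n(1-c_n),\quad \alpha_nb_n\mu_n(1-a_n),\quad \alpha_nc_n\mu_n,\\ \beta_n\nu_n(1-a_n),\quad \gamma_n\nu_n,\quad(\alpha_nb_n+\beta_n)a_n(1-a_n)\end{gathered}\tag{1.3}$$

has a positive lower limit. We denote the largest of these products by $\Theta_n$.

For single-valued nonexpansive self-mappings of a bounded convex set, there are rates that do not depend on the geometry of the space. Baillon and Bruck [7] for constant steps, and Cominetti, Soto, and Vaisman [8] in general, proved that (1.1) satisfies

$$R(x_n)\le \operatorname{diam}K\,\Big(\pi\sum_{i<n}\alpha_i(1-\alpha_i)\Big)^{-1/2}\tag{1.4}$$

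in every normed space. The constant is sharp [9]. Halpern's iteration has order $1/n$, which is optimal among averaging schemes; see [10, 11] and, for recent refinements, [12]. These results apply under (H) when nearest points are unique.

The purpose of this paper is to find what a free choice of nearest points costs. Our lower bounds cover all schemes of the following kind.

**Definition 1.1.** Given $x_0\in K$ and a selection $f(x)\in P_T(x)$, let
$$V_0=\{x_0\},\qquad V_{n+1}=\operatorname{co}\big(V_n\cup f(V_n)\big).$$

When $f$ supplies the nearest points, the $n$th Mann iterate and the $n$th Halpern iterate with anchor $x_0$ lie in $V_n$. The $n$th iterate of (1.2) lies in $V_{3n}$. This remains true if the coefficients are chosen adaptively.

In a $q$-uniformly convex space, the classical argument of Groetsch [13] (see [14] for a quantitative form) gives $\sum R(x_n)^q<\infty$ when $\liminf\Theta_n>0$. For single-valued mappings and $q>2$, this is much weaker than (1.4). Theorems 3.5 and 3.6 show that under (H) it is best possible, and that no scheme covered by Definition 1.1 has a better worst-case order than (1.1). To our knowledge, such lower bounds have not been obtained before. Theorem 3.7 gives a second upper bound for (1.1), based on smoothness. It shows that for $q>2$ our examples cannot exist in the usual norms of $\ell_q$ or $L_q$.

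## 2. Preliminaries

Let $2\le q<\infty$. The space $X$ is *$q$-uniformly convex* if, for some $c_X>0$,

$$\Big\|\frac{x+y}2\Big\|^q+c_X\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2\qquad(x,y\in X).\tag{2.1}$$

Equivalently, its modulus of convexity is of power type $q$ [15]. Clarkson's inequality is (2.1) for $\ell_q$, and hence for $\mathbb R$, with $c_X=2^{-q}$. For a convex combination $\sum\pi_iw_i$ and indices $k\ne l$, (2.1) implies

$$\Big\|\sum\pi_iw_i\Big\|^q\le\sum\pi_i\|w_i\|^q-c_X\pi_k\pi_l\|w_k-w_l\|^q.\tag{2.2}$$

To see this, move the weight $\min\{\pi_k,\pi_l\}$ from each of $w_k,w_l$ to their midpoint.

The modulus of smoothness is
$$\rho(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|\le t\}.$$
The ratio $\rho(t)/t$ is nondecreasing, and $X$ is *uniformly smooth* if this ratio tends to $0$ with $t$. In $\ell_q$ and $L_q$ with $q\ge2$, one has $\rho(t)\le(q-1)t^2/2$ [15].

**Lemma 2.1.** *Assume* (H). *Let $x,y\in K$, $s\in P_T(x)$, $p\in F(T)$, and $\alpha\in[0,1]$. Then*

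$$\big|R(y)-\|s-y\|\big|\le\|x-y\|.\tag{2.3}$$

*In particular, $\|s-p\|\le\|x-p\|$ and $R((1-\alpha)x+\alpha s)\le R(x)$.*

*Proof.* We have $d(s,P_T(y))\le\|x-y\|$, and every point of $P_T(y)$ is at distance $R(y)$ from $y$. This gives (2.3). Now take $y=p$ and $y=(1-\alpha)x+\alpha s$. □

## 3. Main Results

We first construct many nonexpansive mappings $T_j$ that have exactly the same displacement $\|x-T_jx\|$. All the points $T_jx$ are then nearest points of the set that they form. The norm treats positive and negative parts separately, a device familiar from Bynum's spaces [16]. The selection will use a new coordinate at each step, as is customary in complexity lower bounds [17].

Fix $q\ge2$ and set

$$\kappa=1-\frac1{4q},\qquad\lambda=\kappa^{-1/3},\qquad\sigma=\frac\kappa2\Big(1-\frac1\lambda\Big).$$

Then $\kappa\ge7/8$, $1<\lambda<2$, $\kappa^{q-1}\lambda^q<1$, and $0<\sigma\le1/(8q)$. In the construction, $C$ denotes positive constants that depend only on $q$. The number $\eta\in(0,1)$ is subject to finitely many smallness conditions that also depend only on $q$. The constants $C$ in these conditions do not depend on $\eta$.

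Let $m\ge1$, $0<\varepsilon\le1/(4q)$, and $\zeta=\varepsilon^{q-1}$, so that $\zeta\le1/8$. For a vector $y$, let $|y|$ be its $\ell_q$ norm, and let $y^+,y^-\ge0$ be its coordinatewise positive and negative parts. For $h=(u,y)\in\mathbb R\times\mathbb R^m$, define

$$\begin{gathered}b(h)=|y^-|,\qquad a(h)=u-\zeta b(h),\qquad G(h)=\kappa^q|a(h)|^q+|y^+|^q,\\ M(h)=a(h)^++b(h)=\max\{b(h),\,u+(1-\zeta)b(h)\},\\ N(h)=\big(M(h)^q+\eta G(h)\big)^{1/q},\qquad\|h\|=\max\{N(h),N(-h)\}.\end{gathered}\tag{3.1}$$

Put $M_*(h)=\max\{M(h),M(-h)\}$. The definitions give

$$\max\{|u|,|y^+|,|y^-|\}\le M_*(h)\le\|h\|\le(1+C\eta)M_*(h),\qquad \tfrac13|h|\le\|h\|\le C|h|.\tag{3.2}$$

**Lemma 3.1.** *Formula* (3.1) *defines a norm. It satisfies* (2.1) *with a constant independent of $m$ and $\varepsilon$.*

*Proof.* Write $N(h)^q=\Phi(u,|y^-|)+\eta|y^+|^q$, where
$$\Phi(u,b)=\big((u-\zeta b)^++b\big)^q+\eta\kappa^q|u-\zeta b|^q\qquad(b\ge0).$$
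If $a=u-\zeta b>0$, then $\partial_b\Phi\ge q(1-2\zeta)(a+b)^{q-1}$. If $a<0$, then $\partial_b\Phi\ge qb^{q-1}$. Hence $\Phi(u,b)-b^q/2$ is nondecreasing in $b$.

Take two points $h_i=(u_i,y_i)$, $i=1,2$, with associated values $a_i,b_i,M_i$. A bar denotes the average of the two values of a quantity, and $\Delta$ denotes their difference. Let $b_0=b(\bar h)$. Then $b_0\le|y_1^-+y_2^-|/2\le\bar b$, so
$$\Phi(\bar u,b_0)\le\Phi(\bar u,\bar b)-\tfrac12(\bar b^q-b_0^q)\le\bar M^q+\eta\kappa^q|\bar a|^q-\tfrac12(\bar b^q-b_0^q).$$
Also $|(\bar y)^+|\le|y_1^++y_2^+|/2$. By Clarkson's inequality, the quantity $J=\frac12(N(h_1)^q+N(h_2)^q)-N(\bar h)^q$ satisfies

$$J\ge2^{-q}\big(|\Delta M|^q+\eta\kappa^q|\Delta a|^q+\eta|y_1^+-y_2^+|^q\big)+\tfrac12(\bar b^q-b_0^q).\tag{3.3}$$

Suppose that $b_1\le b_2$. Let $z=(b_1/b_2)y_2^-$, with $z=0$ if $b_2=0$, and put $\beta=|y_1^-+z|/2$ and $d=(b_2-b_1)/2$. Then $|z|=b_1$, $|y_2^--z|=2d$, $\beta\le b_1$, and $b_0\le\beta+d$. Therefore

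$$\bar b^q-b_0^q\ge(b_1+d)^q-(\beta+d)^q\ge b_1^q-\beta^q\ge2^{-q}|y_1^--z|^q.\tag{3.4}$$

Finally,
$$|\Delta b|\le|\Delta M|+|\Delta a|,\qquad|\Delta u|\le|\Delta a|+|\Delta b|,\qquad|y_1^--y_2^-|\le|y_1^--z|+|\Delta b|.$$
Together with (3.3) and (3.4), these give $J\ge C^{-1}\eta|h_1-h_2|^q$.

In particular, the continuous function $N^q$ is convex. Since $N$ is nonnegative and positively homogeneous, it is sublinear. Thus $\|\cdot\|$ is a norm by (3.2). Applying the bound for $J$ also to $-h_1,-h_2$, and using (3.2), we obtain (2.1). □

**Lemma 3.2.** *Let $\eta$ be sufficiently small. For $1\le j\le m$, define $A_j(u,y)=(u',y')$ by*

$$u'=u-\varepsilon\big((1-\zeta)y_j+\zeta\sigma u\big),\qquad y_j'=(1-\varepsilon)y_j+\varepsilon\sigma u,\qquad y_k'=(1-\kappa\varepsilon)y_k\quad(k\ne j).$$

*Then $\|A_jh\|\le\|h\|$ for all $h$.*

*Proof.* By linearity it suffices to show that $N(A_jh)\le1$ whenever $\|h\|=1$. Let $a,b,M,G$ be the values at $h=(u,y)$, and let $a',b',M',G'$ be those at $A_jh$. Put $w=y_j^-$ and $z=y_j^+$. Then $w\le b$, and $|u|,b,z\le1$ by (3.2).

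*Step 1: the change in $b$.* Let $\theta=\varepsilon(1+\sigma u^+)$. Since $w\le1$, we have $(y_j')^-\le(1-\theta)w+\varepsilon\sigma u^-$. Hence $b'\le\tilde b+\varepsilon\sigma u^-$, where
$$\tilde b^q=(1-\theta)^qw^q+(1-\kappa\varepsilon)^q(b^q-w^q).$$
Now $0\le\theta-\kappa\varepsilon\le\varepsilon/(2q)$ and $(1-\theta)^{q-1}\ge1/2$. It follows that
$$\begin{aligned}\tilde b^q&=(1-\theta)^qb^q+\big[(1-\kappa\varepsilon)^q-(1-\theta)^q\big](b^q-w^q)\\&\le(1-\theta)^qb^q+\tfrac12\varepsilon qb^{q-1}(b-w)\\&\le\big((1-\theta)b+\varepsilon(b-w)\big)^q.\end{aligned}$$
Also $\tilde b\le(1-\kappa\varepsilon)b$. Thus

$$b'\le b-\varepsilon w-\varepsilon\sigma u^+b+\varepsilon\sigma u^-,\qquad b'\le(1-\kappa\varepsilon)M+\varepsilon\sigma.\tag{3.5}$$

*Step 2: the decrease in $M$.* Put $D=z+a^-+u^+b+\zeta u^+$, so that $0\le D\le5$. We have $u+(1-\zeta)b=M-a^-$ and $u^-\le a^-$. The first inequality of (3.5) gives

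$$\begin{aligned}u'+(1-\zeta)b'&\le M-a^--\varepsilon(1-\zeta)(z+\sigma u^+b)-\varepsilon\sigma\zeta u^++\varepsilon\sigma u^-\\&\le M-\tfrac12\varepsilon\sigma D.\end{aligned}\tag{3.6}$$

If $M<1/2$, then (3.5) and (3.6) give $M'\le1/2$, and so $N(A_jh)^q\le2^{-q}+C\eta\le1$.

Assume from now on that $M\ge1/2$. The second inequality of (3.5) gives $b'\le M-3\varepsilon/8$. Since $\sigma D/2\le5/32$, we conclude that

$$M'\le M-\tfrac12\varepsilon\sigma D.\tag{3.7}$$

*Step 3: the change in $G$.* We first note that

$$|u|b\le D,\qquad\zeta\le16D.\tag{3.8}$$

The first inequality follows from $u^-\le a^-$. For the second, use $u^++b\ge M\ge1/2$. If $u^+\ge1/4$, then $\zeta\le4D$. Otherwise $b\ge1/4$, and $\zeta b^2\le(a^-+u^+)b\le D$.

Since $|b'-b|\le|y'-y|\le C\varepsilon$, we have $|a'-a|\le C\varepsilon(b+z+\zeta)$. Also $|a|\le|u|+\zeta$. By (3.8) and the identity $\varepsilon^q=\varepsilon\zeta$,
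$$|a|\,|a'-a|+|a'-a|^q\le C\varepsilon D.$$
Moreover, $(y_j')^+\le z+\varepsilon$, and the other positive parts do not increase. Because $q\ge2$, the mean value theorem gives
$$|s+d|^q\le|s|^q+C(|s||d|+|d|^q)\qquad(|s|\le2).$$
Applying this to $(s,d)=(a,a'-a)$ and to $(s,d)=(z,\varepsilon)$, we get $G'\le G+C\varepsilon D$.

By (3.7), $M'^q\le M^{q-1}M'\le M^q-2^{-q}\varepsilon\sigma D$. Consequently
$$N(A_jh)^q\le N(h)^q-(2^{-q}\sigma-C\eta)\varepsilon D\le1$$
for sufficiently small $\eta$. □

**Lemma 3.3.** *Let $\eta$ be sufficiently small, let $d\ge0$, and put*
$$Q=\Big\{(u,y):0\le u\le d,\quad0\le y_k\le\lambda\sigma u\ \ (1\le k\le m),\quad\kappa\sum_ky_k\le\lambda\sigma u\Big\}.$$
*There are nonexpansive mappings $T_1,\dots,T_m:Q\to Q$ with the following properties for every $x=(u,y)\in Q$ and every $j$.*

(i) *$\|x-T_jx\|=\varepsilon(\sigma^qu^q+\eta\kappa^q|y|^q)^{1/q}$.*

(ii) *If $y_j=0$, then $T_jx=\big((1-\sigma\varepsilon^q)u,\ (1-\kappa\varepsilon)y+\varepsilon\sigma u\,e_j\big)$, where $e_j$ is the $j$th unit vector.*

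*Proof.* Write $t=\sigma u$. Define
$$\varphi(t,v)=\begin{cases}v+\zeta(t-v),&0\le v\le t,\\[1mm] \left(\dfrac{t^q+\eta\kappa^qv^q-\eta(v-t)^q}{1+\eta\kappa^q}\right)^{1/q},&t\le v\le\lambda t.\end{cases}$$
Both formulas give $t$ at $v=t$. In the second sector, for $t>0$, we have $|\partial_t\varphi-1|+|\partial_v\varphi|\le C\eta$. For small $\eta$, we have $0\le\varphi\le2t$ in both sectors. Set
$$B_jx=\big(\varphi(t,y_j),\ \kappa y_1,\dots,\kappa y_{j-1},\ y_j-t,\ \kappa y_{j+1},\dots,\kappa y_m\big),\qquad T_j=I-\varepsilon B_j.$$
Property (ii) is immediate.

*Invariance of $Q$.* Let $T_jx=(u',y')$. Then $(1-2\sigma\varepsilon)u\le u'\le u$ and $y'\ge0$. Furthermore,
$$y_j'\le(1-\varepsilon)\lambda t+\varepsilon t,\qquad y_k'\le(1-\kappa\varepsilon)\lambda t\quad(k\ne j),\qquad\kappa\sum_ky_k'\le(1-\kappa\varepsilon)\lambda t+\kappa\varepsilon t.$$
By the choice of $\sigma$, each right side is at most $(1-2\sigma\varepsilon)\lambda t\le\lambda\sigma u'$.

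*Property* (i). If $y_j\le t$, then at $B_jx$ we have $b=t-y_j$, $a=y_j$, $M=t$, and $G=\kappa^q|y|^q$. If $y_j\ge t$, then $b=0$, $a=M=\varphi(t,y_j)$, and
$$G=\kappa^q\varphi(t,y_j)^q+(y_j-t)^q+\kappa^q(|y|^q-y_j^q).$$
In both cases $N(B_jx)^q=t^q+\eta\kappa^q|y|^q$.

At $-B_jx$ we have $a\le0$. Since $(y_j-t)^+\le\kappa y_j$, we get $M=b\le\kappa|y|$ there. The definition of $Q$ gives $\kappa^q|y|^q\le\kappa^{q-1}\lambda^qt^q$, and $G(-B_jx)\le Ct^q$. Thus
$$N(-B_jx)^q\le(\kappa^{q-1}\lambda^q+C\eta)t^q\le t^q$$
for small $\eta$. This proves (i).

*Nonexpansiveness.* A segment in $Q$ can be split at the hyperplane $y_j=\sigma u$, so it suffices to treat the two closed sides separately. Where $y_j\le\sigma u$, we have $T_j=A_j$, and Lemma 3.2 applies.

Let $x,\tilde x$ lie on the other side, and now write $h=x-\tilde x=(u,y)$. By the derivative bounds for $\varphi$, the vector $(I-B_j)x-(I-B_j)\tilde x$ is within $C\eta\|h\|$ of $Lh$, where $Lh$ has first component $(1-\sigma)u$, $j$th coordinate $\sigma u$, and remaining coordinates $(1-\kappa)y_k$.

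If $u\ge0$, then $b(Lh)\le(1-\kappa)b(h)$, so $M(Lh)\le(1-\sigma)M(h)$. If $u<0$, then
$$M(Lh)=b(Lh)\le(\sigma+1-\kappa)\|h\|\le(1-\sigma)\|h\|.$$
The same bounds apply to $-h$. By (3.2), the Lipschitz constant of $I-B_j$ on this side is at most $1-\sigma+C\eta\le1$. Hence $T_j=(1-\varepsilon)I+\varepsilon(I-B_j)$ is nonexpansive there. □

From now on $\eta=\eta(q)$ is fixed. The next lemma is the quantitative form of [5, Lemma 3.2] that our lower bound will match.

**Lemma 3.4.** *Let $X$ satisfy* (2.1), *assume* (H), *and let $p\in F(T)$. For every choice of nearest points in* (1.2),

$$\sum_{n\ge0}\Theta_n^qR(x_n)^q\le2^qc_X^{-1}\|x_0-p\|^q.\tag{3.9}$$

*Proof.* We omit the index $n$. By Lemma 2.1, the points $s,t,r$ are no farther from $p$ than $x,z,y$, respectively. Hence $z$, $y$, and $x_{n+1}$ are no farther from $p$ than $x$. Define $e\ge0$ by $c_Xe^q=\|x-p\|^q-\|x_{n+1}-p\|^q$.

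Apply (2.2) to the three lines of (1.2), with origin $p$, and use $\xi\le\xi^{1/q}$ for $\xi\in[0,1]$. This shows that each of
$$\alpha\nu\|x-r\|,\quad\beta\nu\|x-t\|,\quad\gamma\nu R(x),\quad\alpha b\mu\|x-t\|,\quad\alpha c\mu R(x),\quad(\alpha b+\beta)a(1-a)R(x)$$
is at most $e$.

By (2.3), $R(x)\le\|x-t\|+\|x-z\|$ and $R(x)\le\|x-r\|+\|x-y\|$. Therefore
$$(1-a)R(x)\le\|x-t\|,\qquad\mu R(x)\le(1-c)R(x)\le\|x-r\|+b\|x-t\|.$$
It follows that each product in (1.3), multiplied by $R(x)$, is at most $2e$. Raise to the power $q$ and sum over $n$. □

**Theorem 3.5.** *For each $q\in[2,\infty)$ there are a $q$-uniformly convex Banach space $X_q$, isomorphic to $\ell_q$, and a constant $C_q$ with the following property. Let $\omega_0\ge\omega_1\ge\dots\ge0$ and $\sum\omega_n^q<\infty$. Then there exist*

(a) *a compact convex set $K\subset X_q$ with $\operatorname{diam}K\le C_q(\sum\omega_n^q)^{1/q}$,*

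(b) *a compact-valued nonexpansive mapping $T:K\to P(K)$ with $P_T=T$ and $F(T)=\{0\}$,*

(c) *a point $x_0\in K$ and a selection $f$ of $P_T$,*

*such that*

$$d(x,Tx)\ge\omega_n\qquad\text{for all }n\ge0\text{ and all }x\in V_n.\tag{3.10}$$

*Proof.* For $k\ge0$, let $E_k$ be the space normed by (3.1) with $m=2^k$ and $\varepsilon=\varepsilon_k=2^{-k/q}/(4q)$. Let $X_q$ be the $\ell_q$-sum of the spaces $E_k$. It is isomorphic to $\ell_q$ by (3.2). Summing the inequalities of Lemma 3.1 shows that it satisfies (2.1).

Put $n_k=\lfloor2^{k-1}\rfloor$ and $d_k=2\omega_{n_k}/(\sigma\varepsilon_k)$. Since $\{\omega_n\}$ is nonincreasing,
$$\sum_kd_k^q\le C\sum_k2^k\omega_{n_k}^q\le C\sum_n\omega_n^q.$$
Let $Q_k\subset E_k$ and $T_j^{(k)}$ be given by Lemma 3.3 with $d=d_k$. Points of $Q_k$ have norm at most $Cd_k$. Hence $K=\prod_kQ_k$ is compact and satisfies (a).

For $x=(x^{(k)})_k\in K$, with $x^{(k)}=(u^{(k)},y^{(k)})$, define
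$$Tx=\prod_k\big\{T_j^{(k)}x^{(k)}:1\le j\le2^k\big\}.$$
This is a closed subset of $K$, so it is compact. Matching points with the same sequence of indices gives $H(Tx,T\tilde x)\le\|x-\tilde x\|$. By Lemma 3.3(i), all points of $Tx$ are at the same distance from $x$, and

$$R(x)\ge\varepsilon_k\sigma u^{(k)}\qquad\text{for every }k.\tag{3.11}$$

Thus $P_T=T$, and $R(x)=0$ exactly when $x=0$. This proves (b).

Let $x_0^{(k)}=(d_k,0)$. Define the $k$th component of $f(x)$ to be $T_j^{(k)}x^{(k)}$, where $j$ is the least index with $y_j^{(k)}=0$. If there is no such index, take $j=1$. For fixed $k$ and $0\le n\le2^k$, the sets
$$W_n=\big\{x\in K:\ y_j^{(k)}=0\text{ for }j>n,\quad u^{(k)}\ge d_k(1-\sigma\varepsilon_k^q)^n\big\}$$
are convex and increase with $n$. We have $x_0\in W_0$, and Lemma 3.3(ii) gives $f(W_n)\subset W_{n+1}$ for $n<2^k$. Therefore $V_n\subset W_n$.

Given $n$, choose $k$ with $n_k\le n<2^k$. Then $(1-\sigma\varepsilon_k^q)^n\ge1-2^k\sigma\varepsilon_k^q\ge1/2$. By (3.11), every $x\in V_n$ satisfies
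$$R(x)\ge\varepsilon_k\sigma d_k/2=\omega_{n_k}\ge\omega_n.\qquad\square$$

**Theorem 3.6.** *Let $2\le q<\infty$.*

(i) *Fix coefficients in* (1.2) *with $\liminf\Theta_n>0$, and a nonincreasing sequence $\omega_n\ge0$. There exist a $q$-uniformly convex space, a mapping satisfying* (H), *and a sequence* (1.2) *with $d(x_n,Tx_n)\ge\omega_n$ for all $n$ if and only if $\sum\omega_n^q<\infty$.*

(ii) *For each $n$ there are $K\subset X_q$, $T$, $x_0$, and $f$ as in Theorem 3.5, with $\operatorname{diam}K\le1$, such that*
$$d(x,Tx)\ge C_q^{-1}(n+1)^{-1/q}\qquad(x\in V_n).$$
*On the other hand, under* (2.1) *and* (H), *every sequence* (1.1) *with $\alpha_n\equiv1/2$ satisfies*
$$d(x_n,Tx_n)\le8c_X^{-1/q}\,d(x_0,F(T))\,(n+1)^{-1/q}.$$

*Proof.* (i) Necessity follows from Lemma 3.4. For sufficiency, apply Theorem 3.5 to the sequence $\{\omega_{\lfloor n/3\rfloor}\}$, take $s_n=f(x_n)$, $t_n=f(z_n)$, $r_n=f(y_n)$, and use $x_n\in V_{3n}$.

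(ii) Apply Theorem 3.5 with $\omega_i=C_q^{-1}(n+1)^{-1/q}$ for $i\le n$ and $\omega_i=0$ for $i>n$. For the upper bound, (1.1) is the case $a_n=b_n=c_n=\beta_n=\gamma_n=0$ of (1.2), so $\Theta_n=1/4$. Its residuals are nonincreasing by Lemma 2.1, and (3.9) gives the estimate. □

We finally show that a renorming of $\ell_q$ is needed when $q>2$. The following theorem makes no convexity assumption on the norm.

**Theorem 3.7.** *Let $X$ be uniformly smooth and assume* (H). *Let $\{x_n\}$ be any sequence* (1.1) *with $0<\delta\le\alpha_n\le1-\delta$. Then $d(x_n,Tx_n)\to0$. If, moreover, $\rho(t)\le\Lambda t^{r}$ for all $t>0$ and some $r\in(1,2]$, then*

$$d(x_n,Tx_n)\le C(\Lambda,r,\delta)\,d(x_0,F(T))\,n^{-(1-1/r)}\qquad(n\ge1).\tag{3.12}$$

*In particular, $d(x_n,Tx_n)=O(n^{-1/2})$ in $\ell_q$ and $L_q$, $2\le q<\infty$, with their usual norms.*

*Proof. Step 1: comparison with a nearby point.* Let $x,y\in K$, $R(x)>0$, $s\in P_T(x)$, $0<\alpha<1$, and $x'=(1-\alpha)x+\alpha s$. We claim that

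$$R(x')\le R(y)+2\alpha R(x)\,\rho\Big(\frac{\|x-y\|}{\alpha R(x)}\Big)+\frac{2\alpha}{1-\alpha}\big(R(x)-R(x')\big).\tag{3.13}$$

Put $U=s-x$ and $h=x-y$. Given $\xi>0$, use (H) to choose $s'\in P_T(x')$ with $\|s'-s\|\le\alpha R(x)+\xi$. Choose $g\in X^*$ with $\|g\|\le1$ and $g(s'-x')=R(x')$. Since $s'-x'=(s'-s)+(1-\alpha)U$,

$$R(x)-g(U)\le\frac{R(x)-R(x')+\xi}{1-\alpha}.\tag{3.14}$$

We have $x'-y=\alpha U+h$. Applying (2.3) to $s'\in P_T(x')$ gives
$$\begin{aligned}R(y)&\ge g(s'-y)-\|x'-y\|=R(x')+g(\alpha U+h)-\|\alpha U+h\|\\&\ge R(x')+2\alpha g(U)-\|\alpha U-h\|-\|\alpha U+h\|\\&\ge R(x')-2\alpha\big(R(x)-g(U)\big)-2\alpha R(x)\,\rho\Big(\frac{\|h\|}{\alpha R(x)}\Big).\end{aligned}$$
Insert (3.14) and let $\xi\to0$ to obtain (3.13).

*Step 2: a chain of Mann sequences.* Let $p\in F(T)$ and $d=\|x_0-p\|$. We may assume that $d>0$. Fix an integer $m\ge1$. We construct sequences $\{x_n^i\}_n$, $0\le i\le m$, of the form (1.1), with steps $\alpha_n$ and starting points $x_0^i=p+(i/m)(x_0-p)$.

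For $i=m$, take the given sequence and its nearest points. For $i=m-1,\dots,0$ in turn, choose recursively $s_n^i\in P_T(x_n^i)$ with
$$\|s_n^i-s_n^{i+1}\|\le\|x_n^i-x_n^{i+1}\|+2^{-n-1}d/m.$$
Then $\|x_n^i-x_n^{i+1}\|\le2d/m$ for all $n$. Also $x_n^0=p$, because $P_T(p)=\{p\}$.

*Step 3: passing the estimate along the chain.* Fix $\omega>0$, and put
$$R_n^i=R(x_n^i),\qquad E=2\delta\omega\,\rho\Big(\frac{2d}{m\delta\omega}\Big),\qquad\tau_n=\frac{1-\alpha_n}{1+\alpha_n}\ge\frac\delta2.$$
If $i\ge1$ and $R_n^i\ge\omega$, then (3.13) and the monotonicity of $\rho(t)/t$ give
$$R_{n+1}^i\le(1-\tau_n)R_n^i+\tau_n(R_n^{i-1}+E).$$
If $R_n^i<\omega$, then $R_{n+1}^i<\omega$ by Lemma 2.1. In both cases the numbers $e_n^i=(R_n^i-\omega-iE)^+$ satisfy
$$e_{n+1}^i\le(1-\tau_n)e_n^i+\tau_ne_n^{i-1}\qquad(1\le i\le m).$$
Since $e_n^0=0$ and $e_0^i\le2d$, induction on $n$ yields $e_n^i\le2^id(1-\delta/4)^n$. Taking $i=m$, we get

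$$R(x_n)\le\omega+2m\delta\omega\,\rho\Big(\frac{2d}{m\delta\omega}\Big)+2^md\Big(1-\frac\delta4\Big)^n.\tag{3.15}$$

Let $n\to\infty$, then $m\to\infty$, and then $\omega\to0$. Uniform smoothness gives $R(x_n)\to0$.

For (3.12), choose $m=\lceil\delta n/4\rceil$ and $\omega=d\,m^{-(1-1/r)}$. The middle term of (3.15) is at most $2\delta\Lambda(2/\delta)^r\omega$, and the last is at most $2d(2/\mathrm e)^{\delta n/4}$. Taking the infimum over $p\in F(T)$ completes the proof. □

**Remark 3.8.** The mappings of Theorem 3.5 satisfy all the assumptions on $T$ in [5, Theorems 3.3 and 3.4]. They are nonexpansive, and hence generalized nonexpansive. They are hemicompact because $K$ is compact. They satisfy Condition (A) of [5] because the continuous function $R$ vanishes on $K$ only at $0$. They even satisfy the endpoint condition $T(0)=\{0\}$.

Nevertheless, the residuals of (1.2) can be kept at least $(n+2)^{-1/q}/\log(n+2)$ for all $n$, whatever the coefficients. Since $q$ is arbitrary, no polynomial rate holds throughout the setting of [5]. For $q>2$, the spaces $X_q$ and $\ell_q$ are isomorphic and both $q$-uniformly convex, yet the rate $n^{-1/2}$ for (1.1) with $\alpha_n\equiv1/2$ fails in the first and holds in the second.

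**Remark 3.9.** The lower bounds concern an unfavourable choice among equally near points. By (1.4), some such choice is unavoidable when $q>2$. They cover convex combinations, and we make no claim about methods that extrapolate. Theorem 3.7 is proved for (1.1) only, and we do not claim that its exponent is optimal.
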